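# Globally Optimal Bilinear Programming Faster than One-Sided Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing a convex Lipschitz function of $(x,y,xy^\top)$, under constraints of the same kind, over $x\in[0,1]^n$ and $y\in[0,1]^m$, with $n\le m$ fixed. Branching on the smaller block reaches tolerance $\epsilon$ in the objective and constraints with about $\epsilon^{-n}$ convex programs. We prove that this exponent is never optimal. A deterministic algorithm achieves an exponent below $n+m-\sqrt{n^2+m^2}$, which is less than $0.586\,n$ for equal blocks.

We also prove lower bounds for all algorithms that access the convex functions through values and subgradients. In this model the exponent is at least $n/2$, so ours is optimal for $n=m\le2$. The ratio of the optimal exponent to $n$ tends to one exactly when $m/n\to\infty$. Finally, we improve on the exponents of uniform subdivision and one-sided branching for multilinear programs of every fixed size.

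## 1. Introduction

Many estimation problems would be convex but for the products between two groups of unknowns. A standard example is fitting a camera and a vector of shape coefficients to an image under the $L_1$ norm. Bilinear matrix inequalities have the same structure.

Chandraker and Kriegman [7] showed that branch and bound converges on such fitting problems when only one group is subdivided. If that group has $n$ variables, the method solves $O(\epsilon^{-n})$ convex programs. This raises a basic question: is the size of the smaller group the true measure of difficulty? There is reason to expect so, since making the usual relaxation uniformly accurate takes $\Omega(\epsilon^{-n})$ boxes, whichever variables are split.

This paper shows that the answer is no for every pair of block sizes. We also show that, for oracle algorithms, the answer becomes yes in the limit that motivated [7], where one block is far larger than the other. The table lists some of the resulting exponents of $1/\epsilon$. Dimensions are fixed, the convex functions are Lipschitz, and constraints are met to tolerance $\epsilon$.

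| Block sizes | Standard subdivision | This paper | Oracle lower bound |
|---|---|---|---|
| $2,2$ | $2$ | $1$ | $1$ |
| $4,4$ | $4$ | $13/6$ | $2$ |
| $n,n$ | $n$ | $<0.586\,n$ | $n/2$ |
| $n,m$ with $m/n\to\infty$ | $n$ | $<n-n^2/(3m)$ | $(1-o(1))\,n$ |
| $n,n,n$ (trilinear) | $3n/2$ | any exponent $>6n/5$ | $n$ |

The key observation is that the failure of a local method carries information. Suppose that $y$ is roughly known and a trust region method loses track of the optimal $x$. Then a segment of nearly optimal points leaves the optimum in the $x$ direction. This segment crosses a coarse grid hyperplane, so one variable can be eliminated by trying few values.

Section 2 describes related work, and Section 3 quantifies the cost of branch and bound. Section 4 states the results. Section 5 gives the algorithm, Section 6 the lower bounds, and Section 7 the multilinear extension raised in [7]. Section 8 discusses what remains open. Three auxiliary lemmas are proved in the appendix.

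## 2. Related Work

Branch and bound for bilinear programs goes back to McCormick [17] and Al-Khayyal and Falk [1]. Branching on a subset of the variables appears in process engineering [9], control [20], vision [7] and structural engineering [8]. Kannan and Barton [15] show that such reduced-space bounds can be only first-order accurate. Recent work sharpens individual cells through better triangulations [6] or envelopes [12]. We know of no earlier worst-case exponent below $\min(n,m)$ that holds for general block sizes and the full class considered here.

Faster rates are known in special cases. Vavasis [21] obtains exponent $t/2$ for one quadratic objective with $t$ negative eigenvalues over a polytope. If the loss has a Lipschitz gradient and the only constraints are boxes, a grid of spacing $\sqrt\epsilon$ in $x$ suffices. Neither argument covers nonsmooth losses or systems of bilinear constraints. Our lower bound shows that exponent $n/2$ is unattainable for general nonsmooth losses when $m\gg n$.

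We use the oracle model of Nemirovski and Yudin [18]. Our hollow sets play the role that Helly numbers play in oracle bounds for mixed-integer problems [4].

Several ingredients are borrowed:

- The trade-off between isolated and plentiful solutions resembles the satisfiability coding lemma [19].
- Our local step is a standard convex composite trust region step [10].
- Section 7 uses Knuth's products of branching numbers [16] and hitting sets like those of Bambah and Woods [3].
- The hard instances combine a known large-margin embedding of a linear order (see [11]) with dilations of the Heisenberg group. The idea of using these dilations comes from the fractal vertical curves studied in [2].

## 3. Branch and Bound

On a box with widths $h_i$ in $x$ and $h'_j$ in $y$, the McCormick relaxation of $x_iy_j$ has maximum error $h_ih'_j/4$. Shrinking only the $h_i$ therefore gives accuracy $\epsilon$ with $O(\epsilon^{-n})$ boxes. Conversely, a box on which all errors are at most $\epsilon$ has volume at most $(4\epsilon)^n$, so no uniformly accurate subdivision has a smaller exponent.

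Pruning does not improve the worst case of the one-sided rule. Consider the $L_1$ objective
$$\sum_{i=1}^n \left|x_iy_i-\tfrac12x_i-1\right|+2\left|y_i-\tfrac12\right|,$$
whose minimum on the unit cube is $n$. Restrict each $x_i$ to $[l_i,u_i]$. The relaxation admits $x_i=(l_i+u_i)/2$ and $y_i=1/2$, with the product replaced by $u_i/2$. Its value is thus at most $n-\frac14\sum_i(u_i-l_i)$, and termination requires at least $(4\epsilon)^{-n}$ boxes.

## 4. Formulation

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $Q_0=[0,1]^d$, and let $F:\mathbb R^d\to\mathbb R^D$ be a fixed polynomial map. The problem is
$$f^*=\min\{f(F(z)) : z\in Q_0,\ g(F(z))\le0\},\tag{1}$$
where $f,g:\mathbb R^D\to\mathbb R$ are convex and 1-Lipschitz. We assume that it is feasible. An *$\epsilon$-solution* is a point $z\in Q_0$ with $f(F(z))\le f^*+\epsilon$ and $g(F(z))\le\epsilon$.

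The *bilinear case* is
$$z=(x,y)\in\mathbb R^n\times\mathbb R^m,\qquad F(z)=(x,y,xy^\top),\qquad 1\le n\le m.$$
After rescaling, it includes the $L_1$ and $L_2$ programs of [7] with linear side constraints. For these, take $g$ to be the distance from $z$ to the feasible polytope. Projecting an $\epsilon$-solution then restores exact feasibility at a cost of at most $2\epsilon$.

An oracle returns values and subgradients of $f$ and $g$. The *cost* of an algorithm counts both oracle calls and real arithmetic operations. Implied constants may depend on the dimensions and on $F$. The notation $\tilde O$ also hides a power of $\log(1/\epsilon)$ that depends on the dimensions.

### 4.1. Results

Put $S=n(n+1)+m(m+1)$ and
$$E(n,m)=n+m+\frac12-\frac12\min_{u=1,2,\dots}\Big(u+\frac Su\Big).\tag{2}$$
We have $u+S/u\ge2\sqrt S$ and $\sqrt S>\sqrt{n^2+m^2}+\frac12$. Hence
$$E(n,m)<n+m-\sqrt{n^2+m^2}\le n-\frac{n^2}{3m}.$$
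Also, $E(1,1)=1/2$ and $E(2,2)=1$.

**Theorem 1.** *In the bilinear case, a deterministic algorithm finds an $\epsilon$-solution at cost $\tilde O(\epsilon^{-E(n,m)})$.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. In the bilinear case, every randomized algorithm that finds an $\epsilon$-solution with probability at least $2/3$ needs $\Omega(\epsilon^{-e})$ oracle calls in the worst case, where*
$$e=n\max\Big\{\frac12,\ 1-c\Big(\frac nm\Big)^{1/3}\log\frac{2m}n\Big\}.$$
*This holds even without the constraint $g$.*

**Theorem 3.** *For every $\alpha>0$, a deterministic algorithm finds an $\epsilon$-solution at cost $O_\alpha(\epsilon^{-E-\alpha})$ in each of the following cases.*

*(a) The map $F(x,y)$ is affine in $y\in\mathbb R^m$ for each fixed $x\in\mathbb R^n$, with $1\le n\le m$, and $E=n-n^2/(4m)$.*

*(b) The variables are partitioned into $k\ge2$ blocks, $F$ is affine in each block separately, and $E=\frac{k-1}{2k-1}d$.*

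*If there are $k$ blocks of size $n$ and $F$ lists all monomials with at most one variable from each block, then $\Omega(\epsilon^{-(k-1)n/2})$ oracle calls are necessary.*

### 4.2. Convex models

It suffices to solve the following task.

> Given a convex 1-Lipschitz function $h$, put $\phi=h\circ F$. Halt within the stated cost, and return $z\in Q_0$ with $\phi(z)\le\epsilon/2$ whenever $\min_{Q_0}\phi\le0$.

Indeed, take $h=\max(f-\tau,g)$. Failure proves that $f^*>\tau$. Since $f^*=f(F(0))+O(1)$, bisection finds a successful $\tau\le f^*+\epsilon/2$ in $O(\log(1/\epsilon))$ steps. The corresponding point is an $\epsilon$-solution.

For $\bar z\in Q_0$, define the convex model
$$\psi_{\bar z}(z)=h\big(F(\bar z)+DF(\bar z)(z-\bar z)\big).$$
In the bilinear case,
$$|\phi(z)-\psi_{\bar z}(z)|\le\|x-\bar x\|\,\|y-\bar y\|.\tag{3}$$
Each subproblem below minimizes a convex Lipschitz function over a box, to an accuracy of order $\eta$. The ellipsoid method does this at cost $O(\log(1/\eta))$ [18].

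## 5. Branching strategy

Fix an integer $L\ge1$, and put $\eta=2^{1-L}$ and $E=E(n,m)$.

A *type* $p$ selects some coordinates of $z$ and gives each a precision $p_i\in\{0,\dots,L\}$. Write $|p|=\sum p_i$, and let $n'$ and $m'$ count the coordinates of $x$ and $y$ that remain free. A *slice* of type $p$ is the subset $X\times Y$ of $Q_0$ obtained by fixing each selected coordinate at a multiple of $2^{-p_i}$. There are $K=(L+2)^d$ types, and at most $2^{d+|p|}$ slices of type $p$.

A *$y$-sweep of precision $j$* splits $Y$ into $2^{jm'}$ cubes of side $2^{-j}$. For each cube $Y'$, with center $\bar y$, it runs the following descent.

- Choose any $x^0\in X$.
- For $l=0,\dots,L$:
  - minimize $\psi_{(x^l,\bar y)}$ to within $\eta$ over $\{x\in X:\|x-x^l\|\le2^{-l}\}\times Y'$;
  - record the result as $z^{l+1}=(x^{l+1},y^{l+1})$.

An *$x$-sweep* is defined by exchanging the blocks. The algorithm is as follows.

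- For every type $p$ and every $j\in\{0,\dots,L\}$:
  - if $|p|+jm'\le EL$, run the $y$-sweep of precision $j$ on all slices of type $p$;
  - if $|p|+jn'\le EL$, run the $x$-sweep of precision $j$ on all slices of type $p$.
- Return the recorded point with the least value of $\phi$.

It solves $O(L^{d+2}2^{EL})$ convex programs.

**Proposition 1.** *If $\min_{Q_0}\phi\le0$, the algorithm returns a point with $\phi\le4(K+1)\eta$.*

Theorem 1 follows by taking the least $L$ with $4(K+1)\eta\le\epsilon/2$, since then $2^L=\tilde O(1/\epsilon)$.

We begin with the geometric step: either a sweep succeeds, or another coordinate can be fixed coarsely.

**Lemma 1.** *Let $z^*$ be any point of a slice, and let $A\in\{0,\dots,L\}$. At least one of the following holds.*

*(i) The $y$-sweep of precision $L-A$ on this slice records a point with $\phi\le\phi(z^*)+4\eta$.*

*(ii) $A\ge1$, and the slice contains a point with $\phi\le\phi(z^*)+4\eta$ at which some free $x$-coordinate is a multiple of $2^{1-A}$.*

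*Proof.* Put $\delta=2^{1-A}$ and $\gamma=2^{A-L}$, so that $\delta\gamma=\eta$. Follow the descent for a cube that contains $y^*$, and write $r_l=2^{-l}$.

Call step $l$ *valid* if $\|x^*-x^l\|\le r_l$. Step $0$ is valid. By (3), the model error on the box of step $l$ is at most $r_l\gamma/2$. A valid step therefore gives
$$\phi(z^{l+1})\le\phi(z^*)+r_l\gamma+\eta.\tag{4}$$
Let $J$ be the first index with $r_J\le2\delta$, and note that $J\le L$. If step $J$ is valid, (4) gives (i).

Otherwise, some valid step $l<J$ is followed by an invalid one. Then $2\delta<r_l\le1$, so $A\ge1$. The vector $v=(v_x,v_y)=z^{l+1}-z^*$ satisfies
$$\|v_x\|>r_l/2>\delta,\qquad \|v_y\|\le\gamma .$$
By (4), $\phi(z^*+v)\le\phi(z^*)+3\|v_x\|\gamma$.

Choose a coordinate attaining $\|v_x\|$, which is necessarily free. Along the segment $z^*+wv$, this coordinate reaches a multiple of $\delta$ at some $w\in[0,1]$ with $w\|v_x\|\le\delta$. Now
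$$F(z^*+wv)=(1-w)F(z^*)+wF(z^*+v)-w(1-w)\,(0,0,v_xv_y^\top).$$
Since $h$ is convex and 1-Lipschitz,
$$\phi(z^*+wv)\le\phi(z^*)+3w\|v_x\|\gamma+w\|v_x\|\gamma\le\phi(z^*)+4\eta .$$
This is (ii). □

Assume now that $\min\phi\le0$. Call a type *$t$-good* if some slice of that type contains a point with $\phi\le t$. The set of $t$-good types grows with $t$. Hence, for some $t\in[0,4K\eta]$, the $t$-good and $(t+4\eta)$-good types coincide. Fix this $t$, and call these types *good*. The empty type is good.

For a good type $p$ with $n'\ge1$, let $A(p)$ be the least precision with which one more $x$-coordinate can be selected while keeping the type good. It exists, because rounding one coordinate to precision $L$ changes $\phi$ by at most $\eta$. Define $B(p)$ likewise for $y$. These numbers have two properties.

* **Monotonicity.** $A$ and $B$ do not decrease when a good type is extended to another good type. This holds because releasing a coordinate preserves goodness.
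* **Finishing.** On some slice of type $p$, the $y$-sweep of precision $L-A(p)$ records a point with $\phi\le t+4\eta$. Indeed, alternative (ii) of Lemma 1 would contradict the minimality of $A(p)$. The same holds for the $x$-sweep of precision $L-B(p)$.

If a good type has $n'm'=0$, sweeping the fully fixed block takes a single descent, whose first model is exact. So define
$$R(p)=\min\{m'(L-A(p)),\ n'(L-B(p))\}$$
when $n'm'>0$, and $R(p)=0$ otherwise. Proposition 1 is now a consequence of the following lemma.

**Lemma 2.** *Some good type satisfies $|p|+R(p)\le EL$.*

*Proof.* For a good type with $n'm'>0$, put
$$\lambda(p)=\min\Big\{\frac{1-A(p)/L}{n'},\ \frac{1-B(p)/L}{m'}\Big\},$$
so that $R(p)=L\lambda(p)n'm'$.

Start from the empty type. Stop if $n'm'=0$ or $\lambda(p)\le1/(n'+m')$. Otherwise, take a block with the larger of the two ratios, and extend to a good type by selecting one of its coordinates at the least possible precision. By monotonicity the other ratio does not increase, so neither does $\lambda$.

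Let $p$ be the final type, and put $s=n'+m'\ge1$. If no step was made, put $\bar\lambda=1/s$. Otherwise, let $\bar\lambda$ be the smaller of $1/s$ and the value of $\lambda$ just before the last step. In both cases,
$$\frac1{s+1}\le\bar\lambda\le\frac1s,\qquad R(p)\le L\bar\lambda\,n'm'.$$
Every step was made with $\lambda\ge\bar\lambda$. A coordinate selected when its block had $k$ free coordinates therefore has precision at most $L(1-\bar\lambda k)$. Thus
$$
\begin{aligned}
\frac{|p|+R(p)}L&\le\sum_{k=n'+1}^n(1-\bar\lambda k)+\sum_{k=m'+1}^m(1-\bar\lambda k)+\bar\lambda\,n'm'\\
&=n+m-s-\frac{\bar\lambda}2\big(S-s(s+1)\big).
\end{aligned}
$$
The last expression is affine in $\bar\lambda$. At $\bar\lambda=1/u$ with $u\in\{s,s+1\}$, it equals $n+m+\frac12-\frac12(u+S/u)$. By (2), this is at most $E$. □

## 6. Lower bounds

In this section, $F$ is $\kappa$-Lipschitz on $Q_0$ and has the coordinates of $z$ among its components.

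### 6.1. Hollow sets

Call a finite set $\Sigma\subset Q_0$ *$\delta$-hollow* if every probability distribution $\mu$ on $\Sigma$ satisfies
$$\|\mathbb E_\mu F(s)-F(\mathbb E_\mu s)\|\ge\delta\,(1-\max_s\mu_s).\tag{5}$$
In the bilinear case, the left side is $\|\mathrm{Cov}_\mu(x,y)\|$.

**Lemma 3.** *Suppose that there is a $\delta$-hollow set of $N\ge3$ points, and that $\epsilon<\delta/(2+2\kappa)$. Then finding an $\epsilon$-solution with probability $2/3$ requires at least $N/3-1$ oracle calls.*

*Proof.* Define
$$f_0(Z)=\min\{\|Z-\mathbb E_\mu F\| : \mu_s\le1/2\text{ for all }s\in\Sigma\}.$$
For $s\in\Sigma$, define $f_s$ by dropping the constraint $\mu_s\le1/2$. All these functions are convex and 1-Lipschitz, and $f_s(F(s))=0$.

If $\|F(z)-\mathbb E_\mu F\|\le\epsilon$, then $\|z-\mathbb E_\mu s\|\le\epsilon$, so the left side of (5) is at most $(1+\kappa)\epsilon<\delta/2$. Hence $f_0(F(z))>\epsilon$ throughout $Q_0$.

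For each $Z$, fix a minimizer $\mu$ in the definition of $f_0(Z)$. Call $s$ *active* at $Z$ if $\mu_s=1/2$. At most two points are active.

Suppose that $s$ is inactive, and take $\xi\in\partial f_0(Z)$. Then $(Z,\mu)$ minimizes the convex function
$$(Z',\mu')\mapsto\|Z'-\mathbb E_{\mu'}F\|-\langle\xi,Z'\rangle$$
under the constraints on $\mu'$. It remains a minimizer when a slack constraint is dropped. Thus $f_s(Z)=f_0(Z)$ and $\xi\in\partial f_s(Z)$. Since $f_s\le f_0$, we conclude that $\partial f_s(Z)=\partial f_0(Z)$.

Let the oracle return the value and the whole subdifferential. Fix the random choices of an algorithm that makes at most $q$ calls, and run it on $f_0$. Count $F(z)$, where $z$ is its output, as one more query. Unless $s$ is active at one of these queries, the run on $f_s$ is identical and fails. For uniformly random $s$, the success probability is therefore at most $2(q+1)/N$. □

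### 6.2. Equal blocks

Take $k$ blocks $x^1,\dots,x^k\in[0,1]^n$, and let $F$ include all products of two variables from different blocks. The section $\sum_jx^j=\frac k2\mathbf 1$ of $Q_0$ has dimension $(k-1)n$. It contains a set $\Sigma$ of $\Omega(r^{-(k-1)n})$ points at mutual Euclidean distance at least $r$.

The function $P(z)=\sum_{i<j}\langle x^i,x^j\rangle$ is a sum of components of $F$. On the section, it equals a constant minus $|z|^2/2$. For independent $s,s'$ with law $\mu$,
$$P(\mathbb Es)-\mathbb EP(s)=\tfrac14\mathbb E|s-s'|^2\ge\tfrac14r^2(1-\max\mu).$$
So $\Sigma$ is $\Omega(r^2)$-hollow, and Lemma 3 gives the last statement of Theorem 3. Taking $k=2$ and padding $y$ with zeros gives the exponent $n/2$ in Theorem 2.

### 6.3. Unequal blocks

We first treat $n=1$. We start from an ordered configuration with a large margin, which is constructed in the appendix.

**Lemma 4.** *For every integer $b\ge1$, there are $k=O(b^3)$ and vectors $u_i,v_i\in\mathbb R^k$, $0\le i<2^b$, of Euclidean norm at most $1$, such that*
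$$\operatorname{sign}(j-i)\,\langle u_i,v_j-v_i\rangle\ge\frac1{4b}\qquad(i\ne j).$$

We now repeat this configuration at arbitrarily many scales, using only one extra dimension. Put $r=1/(144b)$. For words $\sigma$ over $\{0,\dots,2^b-1\}$, define $U_\sigma,V_\sigma\in\mathbb R^k$ and $H_\sigma\in\mathbb R$ as follows. They vanish for the empty word, and
$$U_{i\sigma}=u_i+rU_\sigma,\qquad V_{i\sigma}=v_i+rV_\sigma,\qquad H_{i\sigma}=r\langle u_i,V_\sigma\rangle+r^2H_\sigma .$$
By induction, $|U_\sigma|,|V_\sigma|\le2$ and $|H_\sigma|\le3r$. Set
$$\Delta(\sigma,\tau)=\langle U_\sigma,V_\tau-V_\sigma\rangle-(H_\tau-H_\sigma).$$
Substitution gives $\Delta(i\sigma,i\tau)=r^2\Delta(\sigma,\tau)$. For $i\ne j$,
$$\big|\Delta(i\sigma,j\tau)-\langle u_i,v_j-v_i\rangle\big|\le8r+4r+6r=\frac1{8b}.$$
Number the $N=2^{bT}$ words of length $T$ as $1,\dots,N$ in lexicographic order. Removing a common prefix and applying Lemma 4 shows that
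$$\operatorname{sign}(\tau-\sigma)\,\Delta(\sigma,\tau)\ge r^{2T}\qquad(\sigma\ne\tau).\tag{6}$$

Let $\Sigma$ consist of the pairs
$$x_\sigma=\sigma/N,\qquad y_\sigma=\tfrac14(V_\sigma,H_\sigma)+\tfrac12\mathbf 1\in[0,1]^{k+1}.$$
We have $\Delta(\sigma,\tau)=\ell_\sigma(y_\tau)$ for an affine function $\ell_\sigma$ whose gradient has $L_1$ norm at most $8\sqrt k+4$.

Given $\mu$, put $\bar x=\mathbb E_\mu x$, and choose $\sigma$ with $x_\sigma\le\bar x\le x_{\sigma+1}$. Let $\ell=\ell_\sigma+\ell_{\sigma+1}$. By (6), $\ell(y_\tau)\ge r^{2T}$ for $\tau>\sigma$, and $\ell(y_\tau)\le-r^{2T}$ for $\tau\le\sigma$. At most one $x_\tau$ is closer than $1/(2N)$ to $\bar x$. Therefore
$$\mathrm{Cov}_\mu(x,\ell(y))\ge r^{2T}\,\mathbb E_\mu|x-\bar x|\ge\frac{r^{2T}}{2N}(1-\max\mu).$$
Thus $\Sigma$ is $\delta$-hollow with $\delta=r^{2T}2^{-bT}/(32\sqrt k+16)$.

For general $n$, use the product $\Sigma^n$, which fits whenever $m\ge n(k+1)$. If $\mu$ has marginals $\mu^i$, the union bound gives $1-\max\mu\le\sum_i(1-\max\mu^i)$. So the product is $(\delta/n)$-hollow, and it has $2^{nbT}$ points.

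Apply Lemma 3 with the largest $T$ that $\epsilon$ allows. The resulting exponent is
$$\frac{nb}{b+2\log_2(144b)}\ \ge\ n\Big(1-\frac{2\log_2(144b)}b\Big).$$
For large $m/n$, we can take $b$ of order $(m/n)^{1/3}$. For bounded $m/n$, Section 6.2 suffices once $c$ is large. This proves Theorem 2. □

## 7. Multilinear programs

With more blocks, we measure the set of nearly optimal points by its volume. If the volume is large, a sparse grid meets the set. If it is small, the branch and bound tree has little branching along the path to the optimum.

Assign each coordinate a weight $\theta_i$. In case (b) of Theorem 3, all weights are $1/2$. In case (a), put $\beta=n/(2m)\le1/2$, and give weight $1-\beta$ to $x$ and $\beta$ to $y$. Let
$$\mathcal B(\rho)=\{v:|v_i|\le\rho^{\theta_i}\text{ for all }i\}.$$
In case (a), the Taylor remainder of $F$ is $O(\|v_x\|^2+\|v_x\|\|v_y\|)$. In both cases, therefore, there is $\kappa\ge1$ such that $F$ is $\kappa$-Lipschitz on $Q_0$ and
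$$|\phi(z)-\psi_{\bar z}(z)|\le\kappa\rho\qquad\big(z,\bar z\in Q_0,\ z-\bar z\in\mathcal B(\rho),\ \rho\le1\big).\tag{7}$$
Put $\eta=\epsilon/(14\kappa)$, which we may assume small. Fix a large constant $L$, and put $\rho_l=\eta^{l/L}$. The algorithm runs two searches and returns the best point found.

**Grid search.** Consider each block in which $F$ is assumed affine. Let $\pi$ be the projection onto the remaining $q$ coordinates. Take $\tilde O(\eta^{-E})$ points that meet every convex subset of $[0,1]^q$ of volume at least $\eta^E$ (Lemma 5). Fix $\pi z$ at each of them, and minimize $\phi$ over the block to within $\kappa\eta$.

**Tree search.** The root is $Q_0$, at level $0$, and it has weight $1$. To expand a box:

- Split each coordinate $i$ into $\lceil\eta^{-\theta_i/L}\rceil$ equal parts.
- On each child, minimize the model at its center to within $\kappa\eta$.
- A child at level $l$ *survives* if the resulting point has $\phi\le3\kappa\rho_l$.
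- If $s$ children survive, each receives $s$ times its parent's weight.

We expand the root and those survivors that have level less than $L$ and weight at most $M=\eta^{-E-\alpha/2}$.

*Proof of the upper bounds in Theorem 3.* The reciprocal weights on each level sum to at most $1$. So at most $LM$ boxes are expanded, each with $O(\eta^{-d/L})$ children. This gives the stated cost for large $L$.

Let $\phi(z^*)\le0$. We show that one of the searches finds a point with $\phi\le7\kappa\eta$. Define the convex set
$$C=\{v\in\mathcal B(\eta): z^*+v\in Q_0,\ \psi_{z^*}(z^*+v)\le4\kappa\eta\}.$$
By (7), $\phi\le5\kappa\eta$ on $z^*+C$. For a set $G\subset\mathbb R^q$, write
$$G^+=G+[-\eta,\eta]^q,\qquad \mathcal N(G)=\eta^{-q}\operatorname{vol}(G^+).$$

The grid search succeeds if its points meet $(\pi(z^*+C))^+\cap[0,1]^q$. This convex set has volume at least $3^{-q}\eta^q\mathcal N(\pi C)$. To see this, fold the parts outside the cube back in by reflections, which do not increase the distance to any point of the cube. We may therefore assume that, for each of our projections,
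$$\mathcal N(\pi C)\le3^q\eta^{E-q}.\tag{8}$$

Follow a chain of boxes containing $z^*$. By (7), each passes the survival test. Let $z$ be the point of any surviving child of the chain's level-$l$ box. Then $z-z^*\in\mathcal B(\rho_l)$, and (7) gives $\psi_{z^*}(z)\le4\kappa\rho_l$. Since $\psi_{z^*}$ is convex, $\psi_{z^*}(z^*)\le0$ and $(\eta/\rho_l)\mathcal B(\rho_l)\subset\mathcal B(\eta)$, we obtain
$$z-z^*\in(\rho_l/\eta)\,C\cap\mathcal B(\rho_l).\tag{9}$$
Let $W$ be the product of the numbers of surviving children along the chain. If $W\le M$, the chain reaches level $L$ and yields a point with $\phi\le3\kappa\eta$.

In case (a), apply Lemma 6 to the $x$-projection of (9), and count all subdivisions of $y$. With (8), this gives
$$W=O\big(\eta^{-(n-E)(1-\beta)/\beta-m\beta-O(1/L)}\big).$$
Since $n-E=n\beta/2$ and $m\beta=n/2$, this is $O(\eta^{-E-O(1/L)})$.

In case (b), Lemma 6 gives $W=O(\mathcal N(C)\eta^{-d/L})$. Each coordinate is retained by $k-1$ of the $k$ projections. The Loomis–Whitney inequality for blocks [5] states that $\operatorname{vol}(C^+)^{k-1}\le\prod_\pi\operatorname{vol}(\pi C^+)$. With (8),
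$$\mathcal N(C)=O\big(\eta^{kE/(k-1)-d}\big)=O(\eta^{-E}).$$

In both cases, $W\le M$ for large $L$ and small $\eta$. □

Suppose that the largest block of a multilinear program has size $m$. Uniform subdivision and one-sided branching give the exponents $d/2$ and $d-m$. Theorem 3(b) improves on the smaller of these when $m\le d/2$, and Theorem 3(a) does so when $m\ge d/2$.

## 8. Discussions

Let $e(n,m)$ be the infimum of the exponents achievable for bilinear programs in the oracle model. Theorems 1 and 2 give
$$\frac n{3m}\ \le\ 1-\frac{e(n,m)}n\ \le\ c\Big(\frac nm\Big)^{1/3}\log\frac{2m}n .$$
The possible gain over one-sided branching is thus bounded above and below by powers of the ratio of the block sizes.

We do not determine $e(n,m)$ in general. For $n\ge3$, the value $e(n,n)$ lies between $n/2$ and $(2-\sqrt2)n$, and it is natural to ask whether it equals $n/2$.

The results are asymptotic in $\epsilon$. The hidden factors are at least exponential in the dimensions, and we make no claim about practical running times. The lower bounds apply to oracle algorithms, and leave open what can be done with the explicit data of an $L_1$ fit.

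## Appendix

*Proof of Lemma 4.* Take orthonormal vectors $e[w]$, indexed by the nonempty binary strings $w$ of length at most $b$. If $i$ has binary digits $i_1\dots i_b$, most significant first, put
$$v_i=b^{-1/2}\sum_{l=1}^b e[i_1\dots i_l],\qquad u_i=b^{-1/2}\sum_{l=1}^b(1-2i_l)\,e[i_1\dots i_{l-1}(1-i_l)].$$
These are unit vectors. Only the first digit at which $i$ and $j$ differ contributes to $\langle u_i,v_j\rangle$, so this inner product equals $\operatorname{sign}(j-i)/b$.

By the Johnson–Lindenstrauss lemma [14], any $N$ unit vectors can be mapped to dimension $O(\gamma^{-2}\log N)$ while changing all inner products, including squared norms, by at most $\gamma$. Apply this with $N=2^{b+1}$ and $\gamma=1/(4b)$, and then divide the vectors by $\sqrt2$. □

The remaining lemmas use John's theorem [13]: a convex body in $\mathbb R^q$ lies between an ellipsoid and its concentric dilate by the factor $q$.

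**Lemma 5.** *For $0<\nu\le1/2$, one can list $O(\nu^{-1}\log^q(1/\nu))$ points that meet every convex subset of $[0,1]^q$ of volume at least $\nu$.*

*Proof.* By John's theorem and the Cholesky factorization, such a set contains a translate of $R[-1,1]^q$. Here $R$ is lower triangular, with $0<R_{ii}\le1$ and $\prod R_{ii}=\Omega(\nu)$.

Let $2^{-k_i}$ be the largest power of two not exceeding $R_{ii}$. Choosing coordinates in order, we find a point of this translate in the grid $\prod_i2^{-k_i}\mathbb Z$. It therefore suffices to list the points in $[0,1]^q$ of all such grids with $2^{\sum k_i}=O(1/\nu)$. □

**Lemma 6.** *Fix $\theta\in(0,1)$ and $L$. Let $G\subset\mathbb R^q$ be nonempty, compact and convex. For $0\le l<L$, let $s_l$ count the cubes of a grid of side $\Theta(\rho_{l+1}^\theta)$ that meet a given translate of $(\rho_l/\eta)G\cap[-\rho_l^\theta,\rho_l^\theta]^q$. Then*
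$$\prod_ls_l=O\Big(\big(\mathcal N(G)\,\eta^{-q/L}\big)^{\theta/(1-\theta)}\Big).$$

*Proof.* By John's theorem, $G^+$ lies in a rotated box with sides $\eta^{1-u_i}$, where $u_i\ge0$ and $\prod\eta^{-u_i}=O(\mathcal N(G))$. Comparing volumes gives
$$s_l=O\Big(\prod_{i=1}^q\Big[1+\frac{\min(\rho_l\eta^{-u_i},\ \rho_l^\theta)}{\rho_{l+1}^\theta}\Big]\Big).$$
The $i$th factor is always at most $2\eta^{-\theta/L}$. It is at most $2$ once $l\ge(Lu_i+\theta)/(1-\theta)$. This condition fails for at most $(Lu_i+1)/(1-\theta)$ values of $l$. Multiplying over $i$ and $l$ proves the bound. □
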